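# Limits of Online Decision-Making with SGD When the Hessian Is Only Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ε-greedy decisions driven by inverse probability weighted SGD, with a constant exploration rate and deterministic learning rates. The risk is strongly convex with a Lipschitz gradient, and its Hessian is only assumed continuous. If the learning rates form a non-increasing sequence, no estimator computed from the iterates, gradients and actions is $\sqrt t$-consistent throughout this class. If they are arbitrary but bounded, no deterministically weighted average of the iterates stays within a constant factor of the sandwich variance throughout the class. Warm restarts remove the first obstacle. A least squares correction then removes the second, provided that the actions are not tied and the gradient noise is nondegenerate.

## 1 Set-up

At step $t$ an agent sees a context $X_t$, takes an action $A_t\in\{0,1\}$ and receives a reward $Y_t$. The contexts are i.i.d. Given $(X_t,A_t)$, the reward is drawn independently of the past from a fixed law with mean

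$$\mathbb E(Y|A,X)=\mu(A,X;\beta_0),\qquad \beta_0\in\mathbb R^d. \tag{1.1}$$

Write $O=(X,A,Y)$, and let $\mathbb E_r$ denote expectation when $A$ is a fair coin independent of $X$. For a loss $\ell$, put

$$L(\beta)=\mathbb E_r\,\ell(\beta;O),\qquad \beta^*=\arg\min_\beta L(\beta). \tag{1.2}$$

Chen (2019) estimates $\beta^*$ by the algorithm below. We fix the exploration rate $\varepsilon\in(0,1]$ throughout. The case $\varepsilon=1$ is ordinary SGD on i.i.d. data.

> **Algorithm 1: ε-greedy with weighted SGD**
>
> Start from $\hat\beta_0=0$ and $\hat\pi_0=1/2$. For $t=1,2,\dots$
>
> 1. Given $X_t$, play $A_t=1$ with probability $\hat\pi_{t-1}(X_t)$ and record $O_t$.
> 2. Form $g_t=\nabla\ell(\hat\beta_{t-1};O_t)\left[\dfrac{A_t}{2\hat\pi_{t-1}(X_t)}+\dfrac{1-A_t}{2(1-\hat\pi_{t-1}(X_t))}\right]$.
> 3. Set $\hat\beta_t=\hat\beta_{t-1}-\alpha_tg_t$ and $\bar\beta_t=t^{-1}\sum_{s=1}^t\hat\beta_s$.
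> 4. Set $\hat\pi_t(x)=(1-\varepsilon)I\{\mu(1,x;\bar\beta_t)>\mu(0,x;\bar\beta_t)\}+\varepsilon/2$.

The first four assumptions are those of that note.

**A1.** *$L$ is continuously differentiable and $\lambda$-strongly convex, with $\nabla L(\beta)=\mathbb E_r\nabla\ell(\beta;O)$.*

**A2.** *$\nabla L$ is Lipschitz.*

**A3.** *$L$ has a continuous Hessian near $\beta^*$, and $H=\nabla^2L(\beta^*)\succ0$.*

**A4.** *For all $\beta$, $\mathbb E_r\|\nabla\ell(\beta;O)\|^2\le C_1(1+\|\beta\|^2)$ and $\mathbb E_r\|\nabla\ell(\beta;O)-\nabla\ell(\beta^*;O)\|^2\le C_2\|\beta-\beta^*\|^2$.*

The fifth rules out ties and degenerate noise.

**A5.** *For almost every $x$, the function $\mu(1,x;\cdot)-\mu(0,x;\cdot)$ is continuous and nonzero at $\beta^*$. Also $\Sigma=\mathbb E_r[\nabla\ell(\beta^*;O)\nabla\ell(\beta^*;O)^\top]\succ0$.*

Let $\pi^*$ be the propensity in step 4 with $\beta^*$ in place of $\bar\beta_t$. Let $\Sigma_a(X)$ be the second moment matrix of $\nabla\ell(\beta^*;O)$ given $X$ and $A=a$. The desired conclusion is

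$$\sqrt t(\bar\beta_t-\beta^*)\xrightarrow{d}\mathcal N(0,V),\qquad V=H^{-1}SH^{-1},\qquad S=\frac14\mathbb E\left[\frac{\Sigma_1(X)}{\pi^*(X)}+\frac{\Sigma_0(X)}{1-\pi^*(X)}\right]. \tag{1.3}$$

Chen (2019) states this under A1–A4, with $\Sigma$ in place of $S$ and with $\alpha_t$ unspecified. The argument invokes Polyak and Juditsky (1992), who need the error in linearizing $\nabla L$ to be of a power greater than one in $\|\beta-\beta^*\|$. A3 only makes it $o(\|\beta-\beta^*\|)$. Chen, Lu and Song (2021) obtain (1.3), with the correct matrix $S$, for power-law learning rates and a Hessian that is Lipschitz at $\beta^*$. Chang et al. (2022) also impose a Lipschitz condition in their extension to other weights.

The closest negative result is Theorem 2 of arXiv:2407.10955. It gives a problem without a Lipschitz Hessian on which tail-averaged SGD with power-law rates is not $\sqrt t$-accurate. For smooth problems and power-law rates, Sheshukova et al. (2025) and Belomestny, Naumov and Samsonov (2026) bound the error of the normal approximation from below. These results leave open whether another learning rate, or another use of the iterates, could give the limit in (1.3) under A1–A5. We show that two changes are necessary and that together they suffice.

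- A horizon-free deterministic learning rate cannot be non-increasing. Otherwise the whole SGD path carries too little information for $\sqrt t$-consistency (Theorem 1).
- The estimator cannot be an average with deterministic weights, even if the deterministic learning rates are non-monotone and depend on the horizon (Theorem 2).
- With warm restarts, the root of a least squares fit to the path has the limit in (1.3). No constant of the problem needs to be known (Theorem 3).

### 1.1 Definition of the estimators

**Definition 1.** A *path estimator* $\tilde\beta_T$ is a measurable function of $(A_t,\hat\beta_t,g_t)_{t\le T}$. The function may depend on $T$, $\varepsilon$ and the learning rates, but not on the problem.

**Definition 2.** A *linear average* is a path estimator $\sum_{t=1}^Tp_{T,t}\hat\beta_t$ with deterministic real weights, which need not be positive or sum to one.

Definition 1 allows data-dependent weights and arbitrary post-processing. It accesses the loss and the rewards only through the gradients that Algorithm 1 computes. Thus it excludes ROOT-SGD (Li et al., 2022), which evaluates two gradients per observation. Our lower bounds also do not cover data-dependent learning rates, such as those of Venter (1967).

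### 1.2 A family of problems

For $0<h<h'$, let $\mathcal C(h,h')$ be the set of $f\in C^1(\mathbb R)$ with $h\le f'\le h'$, and let $\mathcal C$ be the union of these sets. Write $\theta_f$ for the root of $f$. To each $f$ we attach a correctly specified problem with $d=1$, a constant context, $\beta_0=\theta_f$ and

$$\mu(a,x;\beta)=a+f(\beta)-f(0),\qquad Y=\mu(A,X;\beta_0)+e,\qquad e\sim\mathcal N(0,1),$$

$$\ell(\beta;O)=\kappa_A\left[\int_0^\beta\mu(A,X;b)\,db-Y\beta\right],\qquad \kappa_1=2-\varepsilon,\quad\kappa_0=\varepsilon .$$

Then $\nabla\ell=\kappa_A(f(\beta)-e)$, $\nabla L=f$ and $\beta^*=\theta_f$. Assumptions A1–A5 hold, with $S=1$ and $V=f'(\theta_f)^{-2}$.

Action 1 is always greedy, so the actions are independent of the noises. From the second step on, $\kappa_{A_t}$ cancels the inverse probability weight. Writing $x_t=\hat\beta_t$, we obtain

$$x_t=x_{t-1}-a_t\{f(x_{t-1})-e_t\},\qquad x_0=0,\qquad a_1=\kappa_{A_1}\alpha_1,\qquad a_t=\alpha_t\ (t\ge2). \tag{1.4}$$

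The path is a fixed function of the actions and of the conditionally Gaussian variables $f(x_{t-1})-e_t$. By the chain rule for relative entropy and Pinsker's inequality, its laws up to time $T$ under $f$ and $\tilde f$ satisfy

$$\mathrm{TV}(P_f,P_{\tilde f})^2\le\frac14\sum_{s=0}^{T-1}\mathbb E_f\{f(x_s)-\tilde f(x_s)\}^2. \tag{1.5}$$

The set $\mathcal C(h,h')$ is complete for the distance $|f(0)-\tilde f(0)|+\|f'-\tilde f'\|_\infty$. A property holds at *generic* $f$ if it holds outside a countable union of closed nowhere dense sets. Such $f$ are dense by Baire's theorem.

We say that $\tilde\beta_T$ *misses the rate $b_T$ at $f$* if

$$\liminf_{T\to\infty}P_f(|\tilde\beta_T-\theta_f|\le Kb_T)=0\quad\text{for every }K. \tag{1.6}$$

Any interval of length $O_p(b_T)$ centered at $\tilde\beta_T$ then has coverage with lower limit zero, however its width is computed.

## 2 Lower bounds

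**Theorem 1.** *Let $(\alpha_t)_{t\ge1}$ be deterministic, positive and non-increasing.*

*(a) There are $0<h<h'$, depending only on $(\alpha_t)$, such that each path estimator misses the rate $T^{-1/2}$ at generic $f\in\mathcal C(h,h')$.*

*(b) Suppose that $t\alpha_t\to\infty$. For any $0<h<h'$ and any positive sequence $b_T=o(T^{-1/3}\alpha_T^{1/6})$, each path estimator misses the rate $b_T$ at generic $f\in\mathcal C(h,h')$.*

**Theorem 2.** *For each horizon $T$, run Algorithm 1 with arbitrary deterministic rates $\alpha_{T,t}\ge0$, and let $\tilde\beta_T$ be a linear average.*

*(a) Fix $0<h<h'$. Suppose that $\sqrt T(\tilde\beta_T-\beta^*)\xrightarrow{d}\mathcal N(0,V)$ for the two linear problems $f(x)=h(x-1)$ and $f(x)=h'(x-1)$. Then, with these rates, each path estimator misses the rate $T^{-1/2}$ at generic $f\in\mathcal C(h,h')$. This applies in particular to $\tilde\beta_T$.*

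*(b) If $\sup_{T,t}\alpha_{T,t}<\infty$, then for every $M>0$,*

$$\inf_{f\in\mathcal C}\ \liminf_{T\to\infty}P_f\left(|\tilde\beta_T-\beta^*|\le M\sqrt{V/T}\right)=0 .$$

Theorem 2(b) says that no constant inflation of the Wald interval gives positive guaranteed coverage, even when $V$ is known. In both theorems the bad problem depends on the rates and the estimator, but not on $T$. Theorems 1(a) and 2(b) may use a problem of small curvature. Theorems 1(b) and 2(a) hold within any prescribed range of curvatures.

### 2.1 Two lemmas

We drop the horizon from $\alpha_{T,t}$ and $p_{T,t}$. The first lemma says that large steps keep the iterate out of any short interval most of the time.

**Lemma 1.** *Let $f\in\mathcal C(h,h')$ and let $J$ be an interval.*

*(a) If $s>m\ge k\ge1$ and at least $k$ of $\alpha_{s-m+1},\dots,\alpha_s$ are at least $a>0$, then*

$$P_f(x_s\in J)\le\tfrac12|J|\sqrt m\,\{h'+1/(ka)\}.$$

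*(b) Let $K_T\to\infty$ and $I_T=\{s\le T:\alpha_s>K_T/T\}$. For every $R$, we have $\sum_{s\in I_T}P_f(x_{s-1}\in J)=o(T)$, uniformly over $f\in\mathcal C(h,h')$ and $|J|\le R/\sqrt T$.*

*Proof.* (a) Condition on $A_1$ and take $\delta>|J|$. Mark $k$ indices in the window whose rates are at least $a$. Let $r_j$ be $\delta/k$ times the number of marked indices up to $j$. The sequence $x_j+r_j$ solves (1.4) with noises $e_j+v_j$, where

$$v_j=f(x_{j-1}+r_{j-1})-f(x_{j-1})+(r_j-r_{j-1})/a_j ,$$

and the last term is read as zero for unmarked $j$.

The variable $v_j$ is a function of the earlier noises. It vanishes for $j\le s-m$, and $|v_j|\le\delta\{h'+1/(ka)\}$. So the relative entropy of $(e_j+v_j)_{j\le s}$ with respect to $(e_j)_{j\le s}$ is at most $\frac12m\delta^2\{h'+1/(ka)\}^2$. By Pinsker's inequality, for every $y$,

$$P(y-\delta<x_s\le y)=P(x_s\le y)-P(x_s+\delta\le y)\le\tfrac12\delta\sqrt m\,\{h'+1/(ka)\}.$$

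Let $\delta\downarrow|J|$.

(b) Decreasing $K_T$ enlarges $I_T$, so assume $K_T\le\sqrt T$. Fix $\delta\in(0,1)$, and put $m=\lceil T/K_T\rceil$ and $k=\lceil\delta m\rceil$. Cut $\{1,\dots,T\}$ into consecutive blocks of length $m$, the last possibly shorter. Discard the first block, and the first $k$ members of $I_T$ in every other block. This removes at most $m+kT/m=\delta T+o(T)$ indices.

For each remaining $s\in I_T$, part (a) applies to $x_{s-1}$ with $a=K_T/T$ and $ka\ge\delta$. It gives the bound $\frac R2\sqrt{m/T}(h'+1/\delta)=o(1)$. Since $\delta$ is arbitrary, the claim follows. ∎

The second lemma combines Le Cam's perturbation method with the category argument of Banach and Steinhaus. Fix a $C^1$ function $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-3,3]$. Call $f$ *interior* if $h<\inf f'\le\sup f'<h'$. For such $f$, constants $q,R>0$ and a positive sequence $b_T\to0$, define

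$$f_T=f-qb_T\psi_T,\qquad\psi_T(x)=\psi\left(\frac{x-\theta_f}{Rb_T}\right).$$

The distance from $f$ to $f_T$ is at most $qb_T+q/R$. For large $R$ we have $f_T\in\mathcal C(h,h')$ and $R\ge q/h$. The root of $f_T$ then solves $f(x)=qb_T$, so

$$qb_T/h'\le\theta_{f_T}-\theta_f\le qb_T/h. \tag{2.1}$$

**Lemma 2.** *Let $\tilde\beta_T$ be a path estimator and $\mathcal T$ an infinite set of horizons. Suppose that for every interior $f$, every $q$ and all large $R$, the runs under $f$ and $f_T$ can be coupled so that*

$$P\left(|\tilde\beta_T(f_T)-\tilde\beta_T(f)|>\frac{qb_T}{2h'}\right)\to0\quad\text{along }\mathcal T. \tag{2.2}$$

*Then $\tilde\beta_T$ misses the rate $b_T$ at generic $f\in\mathcal C(h,h')$. Condition (2.2) holds for every path estimator if, for all $f\in\mathcal C(h,h')$ and $R>0$,*

$$b_T^2\sum_{s=0}^{T-1}P_f(|x_s-\theta_f|\le3Rb_T)\to0\quad\text{along }\mathcal T. \tag{2.3}$$

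*Proof.* For integers $K\ge1$, let

$$F_K=\{f\in\mathcal C(h,h'):\ P_f(|\tilde\beta_T-\theta_f|\le Kb_T)\ge1/K\text{ for all }T\in\mathcal T\text{ with }T\ge K\}.$$

Every $f$ that violates (1.6) belongs to some $F_K$.

Each $F_K$ is closed. Indeed, if $\tilde f\to f$, then $\theta_{\tilde f}\to\theta_f$. Also $|\tilde f(x)-f(x)|$ is at most $1+|x|$ times their distance, and $\mathbb E_fx_s^2<\infty$. So (1.5) gives convergence in total variation for each fixed $T$. The probability in the definition of $F_K$ is therefore upper semicontinuous in $f$.

Suppose that $F_K$ contains an open ball. Interior functions are dense, so the ball contains an interior $f$. Choose $q_1<\dots<q_{K+1}$ such that the intervals

$$J_i=\left[\frac{q_i}{2h'}-K,\ \frac{2q_i}{h}+K\right]$$

are disjoint. Take $R$ so large that all $K+1$ perturbations of $f$ satisfy (2.1) and (2.2) and lie in the ball for large $T$. They then belong to $F_K$, which yields

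$$P_f\{(\tilde\beta_T-\theta_f)/b_T\in J_i\}\ge1/K-o(1)\quad\text{along }\mathcal T,\qquad i=1,\dots,K+1.$$

This is impossible for disjoint events. Hence $F_K$ is nowhere dense.

Finally, (2.3) and (1.5) give $\mathrm{TV}(P_f,P_{f_T})\to0$ along $\mathcal T$, and a maximal coupling satisfies (2.2). ∎

### 2.2 Proof of Theorem 1

Suppose first that $T\alpha_T\to\infty$ along some $\mathcal T$, and take any $h<h'$. Apply Lemma 1(a) with $a=\alpha_T$ and $m=k=\lceil1/\alpha_T\rceil$ to all $m<s<T$. The left side of (2.3) is at most

$$b_T^2(m+1)+3R(h'+1)Tb_T^3\sqrt m=O\left(b_T^2\alpha_T^{-1}+Tb_T^3\alpha_T^{-1/2}\right).$$

If $b_T=o(T^{-1/3}\alpha_T^{1/6})$ along $\mathcal T$, the first term is $o((T\alpha_T)^{-2/3})$ and the second is $o(1)$. Lemma 2 proves (b). The choice $b_T=T^{-1/2}$ is admissible along $\mathcal T$, so it also proves (a) in this case.

Otherwise $\alpha_t\le C/t$ for all $t$. We use the familiar slowness of such rates at small curvature (see Nemirovski et al., 2009). Take $h'=1/(8C)$ and $h=h'/2$. Given $A_1$ and $e_2,e_3,\dots$, the iterate $x_s$ is an increasing function of $e_1$ with derivative at least

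$$\varepsilon\alpha_1\prod_{j=2}^s\left(1-\frac1{8j}\right)\ge\varepsilon\alpha_1s^{-1/4}.$$

So for $s\ge1$ the density of $x_s$ is at most $s^{1/4}/(\varepsilon\alpha_1)$. With $b_T=T^{-1/2}$, the left side of (2.3) is $O(T^{-1/4})$, and Lemma 2 applies again. ∎

### 2.3 Proof of Theorem 2

For $h>0$ and $1\le s\le T$, define

$$\tau_s^h=\sum_{t=s}^Tp_t\prod_{j=s+1}^t(1-ha_j),\qquad w_s^h=ha_s\tau_s^h .$$

These are deterministic, except that $w_1^h$ carries the factor $\kappa_{A_1}$. Write (1.4) as $x_s=(1-ha_s)x_{s-1}+a_s\{e_s+hx_{s-1}-f(x_{s-1})\}$. Solving this recursion gives, for every $f$,

$$h\tilde\beta_T=\sum_{s=1}^Tw_s^h\{e_s+hx_{s-1}-f(x_{s-1})\}. \tag{2.4}$$

Moreover, $\tau_{s-1}^h=p_{s-1}+\tau_s^h-w_s^h$ and $\tau_T^h=p_T$. The averaging weights therefore cancel when two curvatures are compared:

$$\max_s|\tau_s^{h_1}-\tau_s^{h_2}|\le\sum_s|w_s^{h_1}-w_s^{h_2}|. \tag{2.5}$$

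Let $G_T(K)=T^{-1}\#\{s\le T:\alpha_s\le K/T\}$, and take $b_T=T^{-1/2}$.

**Part (a).** For $f(x)=h(x-1)$, (2.4) shows that, given $A_1$, the variable $h\sqrt T(\tilde\beta_T-1)$ is normal with mean $h\sqrt T(\sum_sw_s^h-1)$ and variance $T\sum_s(w_s^h)^2$. The equal mixture of these two normal laws converges to $\mathcal N(0,1)$. By tightness and identifiability of finite normal mixtures, so does each component.

Fix either value of $A_1$. Then $\sum_sw_s^h\to1$ and $T\sum_s(w_s^h)^2\to1$. Hence

$$\Big(\sum_s|w_s^h-1/T|\Big)^2\le T\sum_s(w_s^h-1/T)^2\to0 .$$

The same holds for $h'$, so $\max_s|\tau_s^h-\tau_s^{h'}|\to0$ by (2.5). Sum the identity

$$w_s^h/h-w_s^{h'}/h'=a_s(\tau_s^h-\tau_s^{h'})$$

over $s\ge2$ with $\alpha_s\le K/T$. The left side is $(1/h-1/h')G_T(K)+o(1)$ and the right side is $o(1)$. Thus $G_T(K)\to0$ for every $K$, and there is $K_T\to\infty$ with $G_T(K_T)\to0$. Lemma 1(b) now gives (2.3), and Lemma 2 proves (a).

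**Part (b).** Suppose that for some $M$ and $\eta>0$ the lower limit exceeds $\eta$ at every $f\in\mathcal C$. We verify (2.2) for a suitable pair $h<h'$. Lemma 2 then gives a contradiction.

*Step 1: the weights are spread out.* For $f(x)=hx$, the event in the theorem is $|\sum_sw_s^he_s|\le M/\sqrt T$. For large $T$, its conditional probability exceeds $\eta$ for at least one value of $A_1$. The bound on a normal density gives $\sum_s(w_s^h)^2\le M^2/(\eta^2T)$ for that value. Changing $A_1$ only multiplies $w_1^h$ by a factor of at most $2/\varepsilon$.

Put $B=\max\{1,2M/(\varepsilon\eta)\}$, which does not depend on $h$. By the Cauchy–Schwarz inequality, for each fixed $h$ and all large $T$,

$$\sum_{s\in I}|w_s^h|\le B\sqrt{|I|/T}\qquad\text{for every }I\subseteq\{1,\dots,T\}. \tag{2.6}$$

Comparing with curvature 1 in (2.5) gives $|\tau_s^h-\tau_s^1|\le2B$. Therefore

$$|w_s^h|\le h|w_s^1|+2Bha_s. \tag{2.7}$$

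*Step 2: at small curvature, only large steps carry weight.* By a diagonal argument, choose $\mathcal T$ along which $G_T(K)$ has a limit $G(K)$ for every integer $K$. Choose $\delta>0$ with $B\sqrt{2\delta}\le1/16$, and then $K$ with $\sup G-G(K)<\delta$. There is $K_T\to\infty$ such that $G_T(K_T)-G_T(K)\le\delta$ for large $T\in\mathcal T$.

Now choose $h$ so small that

$$hB(1+2K)\le1/16,\qquad 4h\sup_{T,t}\alpha_{T,t}\le1,$$

and put $h'=h\{1+1/(8B)\}$. Then $h'\le9h/8$ and $a_sh'\le1$ for all $s$.

Let $I_T$ be as in Lemma 1(b). Use (2.7) for the indices $s\ge2$ with $\alpha_s\le K/T$. At most $2\delta T$ other indices lie outside $I_T$, and for these use (2.6). For large $T\in\mathcal T$ this gives

$$\sum_{s\notin I_T}|w_s^h|\le hB(1+2K)+B\sqrt{2\delta}\le1/8. \tag{2.8}$$

*Step 3: the average does not follow the root.* Take an interior $f\in\mathcal C(h,h')$. Run $f$ and $f_T$ with the same actions and noises, and call the iterates $x_s$ and $\tilde x_s$. The difference $D_s=\tilde x_s-x_s$ satisfies

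$$D_s=(1-a_sc_s)D_{s-1}+a_sqb_T\psi_T(\tilde x_{s-1}),$$

where $c_s\in[h,h']$ is a difference quotient of $f$. Since $a_sh'\le1$, induction gives $0\le D_s\le qb_T/h$. By (2.4),

$$h\{\tilde\beta_T(f_T)-\tilde\beta_T(f)\}=\sum_sw_s^h(h-c_s)D_{s-1}+qb_T\sum_sw_s^h\psi_T(\tilde x_{s-1}).$$

The first sum is at most $B(h'-h)qb_T/h=qb_T/8$ in absolute value. In the second sum, the indices outside $I_T$ contribute at most $1/8$ by (2.8). By Lemma 1(b) applied to $f_T$, only $o_p(T)$ indices in $I_T$ have $\psi_T(\tilde x_{s-1})\ne0$. These contribute $o_p(1)$ by (2.6). Hence, along $\mathcal T$,

$$|\tilde\beta_T(f_T)-\tilde\beta_T(f)|\le\frac{qb_T}{h}\left\{\frac14+o_p(1)\right\}.$$

Since $1/(2h')\ge4/(9h)$, condition (2.2) holds. ∎

## 3 Warm restarts

Theorem 1 reflects two competing needs. Steps much larger than $1/t$ are needed to forget the past at an unknown curvature. Steps of order $1/t$ are needed to observe $\nabla L$ within $t^{-1/2}$ of its root. A schedule can alternate between the two, in the manner of the warm restarts of Loshchilov and Hutter (2017).

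Fix any $c>0$. For $n=1,2,4,8,\dots$ and $n\le t<2n$, let

$$\alpha_t=\frac cn\,u_t^{-3/2},\qquad u_t=\frac{t-n}{n}+n^{-1/4}. \tag{3.1}$$

Within each such epoch the rate falls from $cn^{-5/8}$ to order $1/n$.

We also regress $g_s$ on $\hat\beta_{s-1}$ and report the root of the fit, an idea used by Frees and Ruppert (1990) for Robbins–Monro designs. Put $m_t=t^{-1}\sum_{s=1}^t\hat\beta_{s-1}$ and $\bar g_t=t^{-1}\sum_{s=1}^tg_s$, and define

$$\hat H_t=\Big[\sum_{s=1}^tg_s(\hat\beta_{s-1}-m_t)^\top\Big]\Big[\sum_{s=1}^t(\hat\beta_{s-1}-m_t)(\hat\beta_{s-1}-m_t)^\top\Big]^{-1},$$

$$\check\beta_t=m_t-\hat H_t^{-1}\bar g_t,\qquad\hat S_t=\frac1t\sum_{s=1}^tg_sg_s^\top .$$

If either bracket is singular, take $\hat H_t$ to be the identity. Then $\check\beta_t$ is a path estimator, computable from running sums in $O(d^2)$ memory.

**Theorem 3.** *Run Algorithm 1 with the rates (3.1), in any fixed dimension $d$.*

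*(a) Under A1 and A4, $\mathbb E\|\bar\beta_t-\beta^*\|^2=O(1/t)$.*

*(b) Under A1–A5, $\sqrt t(\check\beta_t-\beta^*)\xrightarrow{d}\mathcal N(0,V)$, $\hat H_t\xrightarrow{p}H$ and $\hat S_t\xrightarrow{p}S$.*

Wald intervals based on $\check\beta_t$ and $\hat H_t^{-1}\hat S_t\hat H_t^{-\top}$ are thus asymptotically valid for each problem satisfying A1–A5. We make no claim about how fast their coverage converges.

Write $\Delta_t=\hat\beta_t-\beta^*$ and $\Lambda_t=\sum_{s\le t}\alpha_s$, and let $\mathcal F_t$ be the history up to time $t$. Below, $C$ denotes constants that do not depend on $t$. Define

$$Q_\nu(s,t)=\frac{\alpha_s}{\alpha_t}\,e^{-\nu(\Lambda_t-\Lambda_s)} .$$

**Lemma 3.** *Assume A1 and A4. Suppose that the rates are positive, $\Lambda_t\to\infty$, $\sum_t\alpha_t^2<\infty$, and $\sup_{s\le t}Q_\nu(s,t)<\infty$ for every $\nu>0$. Then $\Delta_t\to0$ almost surely, and $\mathbb E\|\Delta_{t-1}\|^2+\mathbb E\|\Delta_t\|^2\le C\alpha_t$.*

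*Proof.* The weighting gives $\mathbb E(g_t|\mathcal F_{t-1})=\nabla L(\hat\beta_{t-1})$. The weights are at most $1/\varepsilon$, so A4 gives $\mathbb E(\|g_t\|^2|\mathcal F_{t-1})\le C(1+\|\Delta_{t-1}\|^2)$. By A1, for large $t$,

$$\mathbb E(\|\Delta_t\|^2|\mathcal F_{t-1})\le(1-\lambda\alpha_t)\|\Delta_{t-1}\|^2+C\alpha_t^2 .$$

Iterating and using the bound on $Q_{\lambda/2}$,

$$\mathbb E\|\Delta_t\|^2\le Ce^{-\lambda\Lambda_t}+C\sum_{s\le t}\alpha_s^2e^{-\lambda(\Lambda_t-\Lambda_s)}\le C\alpha_t\Big[1+\sum_{s\le t}\alpha_se^{-\lambda(\Lambda_t-\Lambda_s)/2}\Big].$$

The last sum is bounded by a telescoping sum, because $\alpha_s\le C(1-e^{-\lambda\alpha_s/2})$. The bound on $Q_1(t-1,t)$ gives $\alpha_{t-1}\le C\alpha_t$, which completes the moment bound.

Finally, $\|\Delta_t\|^2+C\sum_{s>t}\alpha_s^2$ is eventually a nonnegative supermartingale. Its mean tends to zero, so it tends to zero almost surely. ∎

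### 3.1 Proof of Theorem 3

*Step 1: the schedule.* We have $\alpha_t\le c$ and $\alpha_t=O(t^{-5/8})$, so $\sum_t\alpha_t^2<\infty$. Using $n^{-1/4}\ge1/n$ and comparing sums with integrals,

$$\sum_{t=n}^{2n-1}\sqrt{\alpha_t}\le4\sqrt{cn},\qquad\sum_{t=n}^{2n-1}\alpha_t\ge2c(n^{1/8}-1).$$

Consequently,

$$\sum_{s\le t}\sqrt{\alpha_s}=O(\sqrt t),\qquad\log t=o(\Lambda_t). \tag{3.2}$$

To bound $Q_\nu$, consider three cases.

- If $s\le t$ lie in one epoch, put $y=u_s^{-1/2}-u_t^{-1/2}\ge0$. Then $\alpha_s/\alpha_t\le(1+\sqrt2y)^3$ because $u_t<2$, and $\Lambda_t-\Lambda_s\ge2cy-c$. So $Q_\nu(s,t)$ is bounded uniformly over epochs.
- At a restart, $\alpha_{n-1}\le2c/n\le2\alpha_n$, so $Q_\nu(n-1,n)\le2$.
- Across a whole epoch, $Q_\nu(n-1,2n-1)\le6e^{-2c\nu(n^{1/8}-1)}$, which is below 1 for large $n$.

Since $Q_\nu(s,t)=Q_\nu(s,j)Q_\nu(j,t)$, splitting at the ends of epochs shows that $Q_\nu$ is bounded. So Lemma 3 applies. Minkowski's inequality and (3.2) give

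$$(\mathbb E\|\bar\beta_t-\beta^*\|^2)^{1/2}\le\frac Ct\sum_{s\le t}\sqrt{\alpha_s}=O(t^{-1/2}),$$

which is (a). In the same way,

$$\sum_{s\le t}\|\Delta_{s-1}\|=O_p(\sqrt t),\qquad\sum_{s\le t}\|\Delta_{s-1}\|^2=O_p(\Lambda_t). \tag{3.3}$$

*Step 2: the noise.* Realize the experiment with i.i.d. tuples $(X_t,Y_t(0),Y_t(1),U_t)$, where $U_t$ is an independent uniform variable and $A_t=I\{U_t\le\hat\pi_{t-1}(X_t)\}$. Let $\mathcal F_t$ now be generated by these tuples. Let $g_t^*$ be the weighted gradient at $\beta^*$ that the policy $\pi^*$ produces from the same tuple. The $g_t^*$ are i.i.d. with mean zero and covariance $S\succeq\Sigma/2\succ0$.

By A4, replacing $\hat\beta_{t-1}$ by $\beta^*$ inside $\nabla\ell$ changes $g_t$ by $O(\sqrt{\alpha_t})$ in $L^2$. The result equals $g_t^*$ unless $\hat\pi_{t-1}(X_t)\ne\pi^*(X_t)$. This event has probability tending to zero, by A5 and because $\bar\beta_{t-1}$ tends to $\beta^*$ and is independent of $X_t$. Both vectors are bounded in norm by $\varepsilon^{-1}\sum_a\|\nabla\ell(\beta^*;X_t,a,Y_t(a))\|$, which has a fixed square-integrable law. Hence

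$$\mathbb E\|g_t-g_t^*\|^2\to0 .$$

Let $\xi_t=g_t-\nabla L(\hat\beta_{t-1})$. The martingale difference $\xi_t-g_t^*$ is the conditional centering of $g_t-g_t^*$, so it also tends to zero in $L^2$. Therefore

$$t^{-1/2}\sum_{s\le t}\xi_s\xrightarrow{d}\mathcal N(0,S). \tag{3.4}$$

Also $\mathbb E\|g_tg_t^\top-g_t^*g_t^{*\top}\|\to0$. Apply the weak law for weighted means of i.i.d. integrable variables, noting that $\max_{s\le t}\alpha_s/\Lambda_t\to0$. It gives

$$\hat S_t\xrightarrow{p}S,\qquad\Lambda_t^{-1}\sum_{s\le t}\alpha_sg_sg_s^\top\xrightarrow{p}S. \tag{3.5}$$

*Step 3: linearization.* Write $g_s=H\Delta_{s-1}+\rho_s+\xi_s$. By A3 and Lemma 3, $\|\rho_s\|=o(\|\Delta_{s-1}\|)$ almost surely. With (3.3), this yields

$$\sum_{s\le t}\|\rho_s\|=o_p(\sqrt t),\qquad\sum_{s\le t}\|\rho_s\|\|\Delta_{s-1}\|=o_p(\Lambda_t).$$

Thus $m_t-\beta^*$ and $\bar g_t$ are $O_p(t^{-1/2})$, and

$$\bar g_t=H(m_t-\beta^*)+t^{-1}\sum_{s\le t}\xi_s+o_p(t^{-1/2}). \tag{3.6}$$

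The martingale $\sum_{s\le t}\xi_s\Delta_{s-1}^\top I\{\|\Delta_{s-1}\|\le1\}$ has second moment $O(\Lambda_t)$. Almost surely the indicator vanishes only finitely often. With $\Gamma_t=\sum_{s\le t}\Delta_{s-1}\Delta_{s-1}^\top$, it follows that

$$\sum_{s\le t}g_s\Delta_{s-1}^\top=H\Gamma_t+o_p(\Lambda_t). \tag{3.7}$$

*Step 4: the regression design.* Expand $\Delta_s\Delta_s^\top$ using $\Delta_s=\Delta_{s-1}-\alpha_sg_s$, divide by $\alpha_s$ and sum. By (3.5) and (3.7),

$$\Lambda_tS=H\Gamma_t+\Gamma_tH+o_p(\Lambda_t)+\frac{\Delta_t\Delta_t^\top}{\alpha_t}-\frac{\Delta_0\Delta_0^\top}{\alpha_1}+\sum_{s=1}^{t-1}\Big(\frac1{\alpha_s}-\frac1{\alpha_{s+1}}\Big)\Delta_s\Delta_s^\top .$$

A coefficient in the last sum can be positive only at a restart. So only $O(\log t)$ of the rank-one terms are positive, and each of these has expected norm $O(1)$ by Lemma 3. By (3.2),

$$\Lambda_tS\preceq H\Gamma_t+\Gamma_tH+o_p(\Lambda_t)I_d .$$

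Evaluating at a unit eigenvector for the smallest eigenvalue of $\Gamma_t$ gives

$$2\|H\|\,\lambda_{\min}(\Gamma_t)\ge\Lambda_t\{\lambda_{\min}(S)-o_p(1)\}. \tag{3.8}$$

Centering at $m_t$ instead of $\beta^*$ changes each bracket in $\hat H_t$ by $O_p(1)$. So (3.7) and (3.8) give $\hat H_t\xrightarrow{p}H$. By (3.6),

$$\check\beta_t-\beta^*=(I_d-\hat H_t^{-1}H)(m_t-\beta^*)-\hat H_t^{-1}t^{-1}\sum_{s\le t}\xi_s+o_p(t^{-1/2}).$$

The first term is $o_p(t^{-1/2})$, and (3.4) completes the proof. ∎

## 4 Example: power-law rates

Let $\alpha_t=\alpha t^{-\gamma}$ with $1/2<\gamma<1$. By Theorem 1(b), no path estimator attains a rate $T^{-r}$ with $r>1/3+\gamma/6$ throughout $\mathcal C$. For $\gamma=0.501$, the value used by Chen, Lu and Song (2021), even $T^{-0.42}$ is out of reach.

On the one-dimensional family $\mathcal C$, this exponent is exact. The estimator below averages locally, as in passive stochastic approximation (Härdle and Nixdorf, 1987).

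**Proposition 4.** *For these rates, there is a path estimator whose error is $O_p(T^{-1/3-\gamma/6}\log^3T)$ at every $f\in\mathcal C$.*

*Proof.* Put $b=T^{-1/3-\gamma/6}$ and $y_s=x_s-\theta_f$. Use only the steps $T_0<s\le T$, where $T_0=\lceil T/2\rceil$. Divide $[-T,T]$ into cells of length between $b/2$ and $b$. For a visited cell $J$, let $N_J$ count the steps with $x_{s-1}\in J$, and let $\bar g_J$ be their mean gradient. Report the midpoint of a cell that minimizes the score $|\bar g_J|+N_J^{-1/2}\log T$.

The noises at successive visits to a cell are i.i.d. standard normal. Take a union bound over the polynomially many cells and counts. With probability tending to one, the mean noise in every visited cell is at most $N_J^{-1/2}\log T$ in absolute value. On this event the error is at most a constant times $b$ plus the least score, and the score of $J$ is at most $\sup_J|f|+2N_J^{-1/2}\log T$.

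Let $N$ count the steps with $|y_{s-1}|\le2b$. These steps fall in a bounded number of cells. It therefore suffices to show that $1/N=O_p(b^2\log^3T)$.

Lemma 3 applies because $\log(\alpha_{t-1}/\alpha_t)=o(\alpha_t)$. So $y_{T_0}=O_p(\sqrt{\alpha_T})$ and $y_s\to0$ almost surely. With probability tending to one, all the increments $|y_s-y_{s-1}|$ are at most $\alpha_T\log T\le b$. Let $\phi(0)=0$ and $\phi'(y)=\max\{-1,\min(1,y/b)\}$, so that $0\le\phi(y)\le|y|$. Expanding $\phi(y_s)-\phi(y_{s-1})$ to second order and summing gives

$$\frac{(\alpha_T\log T)^2}{2b}N\ge\sum_s\alpha_s\phi'(y_{s-1})f(x_{s-1})-\sum_s\alpha_s\phi'(y_{s-1})e_s-|y_{T_0}| .$$

Every term of the first sum is nonnegative. By Lemma 1(a) with $m=k=\lceil1/\alpha_T\rceil$, all but $o_p(T)$ steps have $|y_{s-1}|\ge\sqrt{\alpha_T}/\log T\ge b$. So, with probability tending to one, the first sum is at least a positive constant times $T\alpha_T^{3/2}/\log T$.

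The other two terms are $O_p(\alpha_T\sqrt T+\sqrt{\alpha_T})$, which is of smaller order. Hence $N$ is at least a positive constant times $Tb\alpha_T^{-1/2}/\log^3T\asymp b^{-2}/\log^3T$, with probability tending to one. ∎
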